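# The Complexity of Bounded Linear Regularity, Strong CHIP, and CHIP for Projected Spectrahedral Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein and Tseng proved that bounded linear regularity, strong CHIP, and CHIP agree for two closed convex cones in $\mathbb R^3$ and differ in $\mathbb R^4$. We study the complexity of deciding these properties for two closed cones given by rational linear matrix inequalities with auxiliary variables.

In $\mathbb R^3$, and in arbitrary dimension if there is no auxiliary variable, the properties agree, and deciding them is polynomial-time equivalent to semidefinite feasibility. In $\mathbb R^4$ each property is coNP-hard, already for linear inequalities together with one $2\times2$ matrix inequality. It lies in coNP whenever the nonlinear part of the input has bounded order. With one auxiliary variable and unrestricted dimension, each property is complete for the universal theory of the reals. Both hardness results persist when the next weaker property is promised; in $\mathbb R^4$ this takes at most three $2\times2$ inequalities.

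*Keywords:* Bounded linear regularity, strong CHIP, CHIP, amenable cone, semidefinite programming, existential theory of the reals

*Mathematics Subject Classification:* Primary 90C25; Secondary 52A20, 68Q17, 90C22

## 1. Introduction

Let $C_1$ and $C_2$ be closed convex subsets of a Euclidean space whose intersection $C$ is nonempty. Three classical conditions say that $C$ can be handled through the two sets separately.

**Bounded linear regularity.** On each bounded set, $d(\cdot,C)\le\kappa\max\{d(\cdot,C_1),d(\cdot,C_2)\}$ for some $\kappa>0$.

**Strong CHIP.** $N_C(x)=N_{C_1}(x)+N_{C_2}(x)$ at all points $x\in C$.

**CHIP** (the conical hull intersection property). $T_C(x)=T_{C_1}(x)\cap T_{C_2}(x)$ at all points $x\in C$.

The first is a Lipschitz error bound, the second provides Lagrange multipliers, and the third is the geometric form of Abadie's constraint qualification. Each implies the next [3]. We call the number of these properties that a pair has its *type*. Bauschke, Borwein and Tseng [4] showed that two cones in $\mathbb R^3$ have type 0 or 3, whereas all four types occur in $\mathbb R^4$.

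The familiar sufficient conditions, such as polyhedrality or intersecting relative interiors, are not necessary, and one would like an exact test. For the semidefinite cone and a subspace, Pataki [14, 15] characterized strong CHIP, with short certificates in the real number model for both answers. Convex models, however, usually contain auxiliary variables. Even the first example of [4] is a sum of two cones.

*Our goal is to find out when the type of a pair of cones can be determined by semidefinite programming, and how hard the task is otherwise.*

A *description* of a cone $K\subseteq\mathbb R^n$ is a representation

$$K=\Big\{x:\ \sum_i x_iA_i+\sum_l w_lB_l\succeq0\ \text{ for some } w\Big\}$$

by rational symmetric block diagonal matrices. Blocks of order one are linear inequalities. An instance consists of descriptions of two cones, *which are promised to be closed*. Let $k$ be the total number of auxiliary variables $w_l$, and let $r$ be the total order of the blocks of order at least two. For each of the three properties we prove the following.

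| Instances | Complexity | See |
|---|---|---|
| $n$ and $k$ bounded | polynomial time | Theorem 5.1 |
| $n=3$; or $k=0$ | equivalent to semidefinite feasibility | Theorem 6.2 |
| $n\ge4$, fixed or not, and $r\le r_0$ for a fixed $r_0\ge2$ | coNP-complete | Corollary 3.2, Theorem 5.1 |
| $n\ge4$ fixed | coNP-hard and in $\forall\mathbb R$ | Corollary 3.2, Theorem 5.1 |
| $k=1$; or no restriction | $\forall\mathbb R$-complete | Corollary 4.2, Theorem 5.1 |

The fourth row is not a completeness result; its exact complexity remains open. We also show:

(i) the three properties agree if $k=0$ (Theorem 6.1), while all four types occur if $k=1$;

(ii) deciding strong CHIP for pairs known to have CHIP, and deciding bounded linear regularity for pairs known to have strong CHIP, are coNP-hard if $n=4$ and $\forall\mathbb R$-hard if $k=1$ (Corollaries 3.2 and 4.2);

(iii) closedness of a described cone is coNP-hard in $\mathbb R^3$, and $\forall\mathbb R$-complete with one auxiliary variable in unrestricted dimension (Theorem 7.1);

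(iv) recognizing amenable, nice, or tangentially exposed cones from their descriptions is coNP-hard in $\mathbb R^4$ (Theorem 7.2).

Thus the dimension found in [4] is also a computational threshold: a polynomial-time reduction to semidefinite feasibility exists in $\mathbb R^3$, and one in $\mathbb R^4$ would make semidefinite feasibility NP-hard. Likewise, certificates of Pataki's kind cannot cover one auxiliary variable unless $\exists\mathbb R=\forall\mathbb R$.

Earlier hardness results concern containment of spectrahedra [8], and attainment and closedness in nonconvex polynomial optimization [1]. Pardalos and Vavasis [13] showed that one concave direction makes quadratic programming NP-hard; Section 3 exploits the same phenomenon. Our folding device adapts the reflections of Ben-Tal and Nemirovski [5]; see also [7]. Sections 5 and 6 use Ramana's exact duality [16], and Theorem 6.1 is a metric counterpart of Pataki's criterion [14], based on Lourenço's amenable cones [9, 10].

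Our notation follows [4]. In particular, $K^\ominus$ is the negative polar cone. The class $\exists\mathbb R$ consists of the problems that reduce to the truth of existential sentences over the reals, and $\forall\mathbb R$ of their complements [18]. *Semidefinite feasibility* asks whether a rational affine matrix inequality has a solution. All reductions are polynomial-time many-one reductions in the Turing model. An *affine description* is a description in which a constant matrix is allowed. Within descriptions, "$b^2\le a\cdot c$" abbreviates $\begin{pmatrix}a&b\\ b&c\end{pmatrix}\succeq0$.

## 2. Tools

In this section,

$$\boxed{K_1,\ K_2\text{ are closed convex cones in a Euclidean space, and } C:=K_1\cap K_2.}$$

### Regularity and its failure

**Fact 2.1.**

(i) *$\{K_1,K_2\}$ is boundedly linearly regular if and only if it is linearly regular, that is, one constant $\kappa$ works on the whole space.*

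(ii) *$\{K_1,K_2\}$ has strong CHIP if and only if $K_1^\ominus+K_2^\ominus$ is closed, or equivalently equal to $C^\ominus$.*

(iii) *Two closed convex sets have CHIP at a point if and only if the sum of their normal cones is dense in the normal cone of the intersection.*

(iv) *Two closed convex sets whose relative interiors meet have type 3.*

*Proof.* See [4, Section 2]. Item (iii) follows by taking polars. □

**Proposition 2.2.** *Consider sequences $a_\nu\in K_1$, $b_\nu\in K_2$, $u_\nu\in C^\ominus$ with*

$$\langle u_\nu,a_\nu\rangle=1\quad\text{and}\quad a_\nu-b_\nu\to0.$$

(i) *Bounded linear regularity fails if and only if such sequences exist with $(u_\nu)$ bounded.*

(ii) *Strong CHIP fails if and only if they exist with $u_\nu=u$ constant.*

(iii) *CHIP fails if and only if they exist with $u_\nu=u$ constant and $(a_\nu-c_\nu)$ bounded for some $c_\nu\in C\cap u^\perp$.*

*By rescaling, the bounds in* (i) *and* (iii) *may be taken to be 1.*

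*Proof.* (i): Linear regularity implies, for some $\kappa$,

$$d(a,C)\le\kappa\, d(a,K_2)\qquad(a\in K_1).\tag{2.1}$$

Conversely, projecting an arbitrary point onto $K_1$ shows that (2.1) gives linear regularity with constant $1+2\kappa$. Now use $d(a,C)=\max\{\langle u,a\rangle:u\in C^\ominus,\ \|u\|\le1\}$.

(ii): It suffices to show that $u\in K_1^\ominus+K_2^\ominus$ if and only if $\langle u,a\rangle\le m\|a-b\|$ on $K_1\times K_2$ for some $m\ge0$. If $u=u_1+u_2$ with $u_i\in K_i^\ominus$, then $\langle u,a\rangle\le\langle u_2,a-b\rangle$. Conversely, suppose the origin minimizes $m\|a-b\|-\langle u,a\rangle$ over $K_1\times K_2$. The optimality condition gives $v$ with $\langle u,a\rangle\le\langle v,a-b\rangle$ on this set. Hence $u-v\in K_1^\ominus$ and $v\in K_2^\ominus$.

(iii): Suppose $e\in T_{K_1}(x)\cap T_{K_2}(x)$ and $e\notin T_C(x)$. Choose $u\in N_C(x)=C^\ominus\cap x^\perp$ with $\langle u,e\rangle=1$. Since $T_{K_i}(x)=\operatorname{cl}(K_i-\mathbb R_+x)$, there are $a_\nu\in K_1$, $b_\nu\in K_2$ and a common $c_\nu\in\mathbb R_+x$ with $a_\nu-c_\nu\to e$ and $b_\nu-c_\nu\to e$. Divide by $\langle u,a_\nu\rangle$, which tends to 1.

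Conversely, take $x\in\operatorname{ri}(C\cap u^\perp)$. Then $-c_\nu\in T_C(x)$, so any cluster point $e$ of $(a_\nu-c_\nu)$ lies in $T_{K_1}(x)\cap T_{K_2}(x)$. As $u\in N_C(x)$ and $\langle u,e\rangle=1$, we have $e\notin T_C(x)$. □

### Descriptions and complexity

Descriptions of intersections, products, and linear images and preimages can be written down directly. Polars are also available.

**Fact 2.3.** *From a description of a cone $K$, closed or not, one can compute a description of $K^\ominus$ in polynomial time. The construction is valid for real entries too, and the output entries are affine functions of the input entries.*

*Proof.* We have $u\in K^\ominus$ exactly when the feasible semidefinite program $\sup_{x\in K}\langle u,x\rangle$ is bounded. By [16], this holds exactly when its extended dual is feasible, which gives an affine description of the required kind. To make it homogeneous, multiply the constant matrix by a new variable $t$ and add the block $\begin{pmatrix}t&u^T\\ u&sI\end{pmatrix}\succeq0$, with $s$ new. This block forces $u=0$ if $t=0$. □

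In particular, $\operatorname{cl}K=K^{\ominus\ominus}$ can be described. Also, semidefinite feasibility and infeasibility reduce to each other [16].

**Fact 2.4.**

(i) *Given positive integers $a_i\le q_i$ $(i=1,\dots,m)$, it is NP-complete to decide whether some integer $\ell$ satisfies $\ell\not\equiv a_i\pmod{q_i}$ for all $i$.*

(ii) *Given rational quadratic forms $Q_1,\dots,Q_m$ on $\mathbb R^d$, it is $\exists\mathbb R$-complete to decide whether they are all positive at some point.*

*Proof.* (i): See [20] and [6, Problem AN2]. (ii): Realizability of simple planar order types is $\exists\mathbb R$-complete [12, 11]. It prescribes strict signs for the oriented areas of all triangles in a point configuration, and these areas are quadratic forms in the coordinates. □

**Fact 2.5.**

(i) *First-order sentences over the reals with a bounded number of variables and densely encoded polynomials can be decided in polynomial time.*

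(ii) *There is a polynomial $p$ such that, if an interval is defined by an existential formula of length $L$ and degree at most two, then its nonzero endpoints exceed $2^{-2^{p(L)}}$ in absolute value.*

*Proof.* See [2, Chapter 14]. For (ii), apply Cauchy's root bound after quantifier elimination. □

### Sets resting on a hyperplane

**Definition 2.6.** Let $X$ be a Euclidean space and let $G\subseteq X\times\mathbb R_+$ be closed and convex, with nonempty *base* $B:=\{z:(z,0)\in G\}$. Let $\bar z\in B$. A vector $u\in N_B(\bar z)$ is *extendable* if, for some $m\ge0$,

$$\langle u,z-\bar z\rangle\le mh\qquad((z,h)\in G).$$

We say that $G$ has *type 3 at* $\bar z$ if, for some $\kappa$, $d(z,B)\le\kappa h$ for all $(z,h)\in G$ near $(\bar z,0)$. Otherwise the type at $\bar z$ is 2 if all of $N_B(\bar z)$ is extendable, 1 if the extendable vectors form a proper dense subset of it, and 0 in the remaining case.

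**Remark 2.7.** The extendable vectors form the projection of $N_G(\bar z,0)$ to $X$, so their defining inequality need only be checked near $(\bar z,0)$. At a point of type 3 all normals are extendable, because $\langle u,z-\bar z\rangle\le\|u\|\,d(z,B)$.

The type at a point is a local notion. It is unchanged by adding free coordinates to $z$. It is also unchanged by a local diffeomorphism $(z,h)\mapsto(\Phi(z),h)$ between two such convex sets: tangent and normal cones transform linearly, and distances change by bounded factors.

**Proposition 2.8.** *Let $G$ have base $B$, and let $E\subseteq X$ be compact and convex with $B\cap\operatorname{int}E\ne\emptyset$. At each $\bar z\in B\cap E$, the type of $G\cap(E\times\mathbb R)$ is at least that of $G$. The types agree if $\bar z\in\operatorname{int}E$.*

*Proof.* By Fact 2.1.(iv), $N_{B\cap E}(\bar z)=N_B(\bar z)+N_E(\bar z)$, and $d(z,B\cap E)\le\kappa\,d(z,B)$ on $E$. The sum of a vector extendable for $G$ and an element of $N_E(\bar z)$ is extendable for the intersection. This proves the first statement. The second holds by locality. □

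### Conification

For a compact convex set $D\subseteq X\times\mathbb R_+$ with nonempty base $B$, put

$$\widehat D:=\operatorname{cone}(D\times1),\qquad \widehat B:=\operatorname{cone}(B\times0\times1),\qquad Y:=X\times0\times\mathbb R.$$

These cones are closed, and $\widehat D\cap Y=\widehat B$.

An affine description of $D$ that includes bounds on all coordinates yields a description of $\widehat D$: multiply the constants by the last coordinate $t$ and add $t\ge0$. This changes neither $k$ nor $r$.

**Proposition 2.9.** *The type of $\{\widehat D,Y\}$ is the least type of $D$ at a point of $B$. If $D=B\times[0,1]$, then the pair is linearly regular with constant 3.*

*Proof.* For $\bar z\in B$ we have

$$N_{\widehat D}(\bar z,0,1)=\{(u,a,-\langle u,\bar z\rangle):(u,a)\in N_D(\bar z,0)\}.$$

The same formula holds for $\widehat B$ with $(u,a)\in N_B(\bar z)\times\mathbb R$, and $Y^\perp=0\times\mathbb R\times0$. So CHIP (resp. strong CHIP) holds at the positive multiples of $(\bar z,0,1)$ exactly when the type at $\bar z$ is at least 1 (resp. 2).

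At the origin CHIP is automatic. Let $\sigma(u):=\max_{z\in B}\langle u,z\rangle$, so that $\widehat B^\ominus=\{(u,a,b):b\le-\sigma(u)\}$. If $u$ is extendable at a maximizer, then such a vector lies in $\widehat D^\ominus+Y^\perp$. Hence strong CHIP away from the origin implies it at the origin.

By compactness, $D$ has type 3 everywhere if and only if $d(z,B)\le\kappa h$ on $D$ for some $\kappa$. Moreover, for a constant $M$,

$$M^{-1}d(z,B)\le d\big((z,h,1),\widehat B\big)\le d(z,B)+h.$$

For the left inequality, let $z\notin B$, choose a unit vector $u$ with $d(z,B)=\langle u,z\rangle-\sigma(u)$, and test against $(u,0,-\sigma(u))\in\widehat B^\ominus$. Thus type 3 everywhere is equivalent to (2.1) for $\{\widehat D,Y\}$.

Finally, if $D=B\times[0,1]$, then $P_Y(\widehat D)\subseteq\widehat B$, and (2.1) holds with $\kappa=1$. □

### Three models

**Definition 2.10.** Set

$$\varphi_0:=-w,\qquad \varphi_1:=\max\Big\{\frac{x^2}{2-\lambda}-w,\ \lambda-x\Big\},\qquad \varphi_2:=\frac{(x-w)^2}{4-x^2/(2-\lambda)}.$$

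For $j\in\{0,1,2\}$, $|x|\le\frac12$ and $0\le h\le1$, let

$$\gamma_j(x,h):=\min\{\varphi_j(x,w,\lambda):0\le\lambda\le1,\ w^2\le\lambda h\},$$

$$G_j:=\{(x,y,h):|x|\le\tfrac12,\ 0\le h\le1,\ y\ge\gamma_j(x,h)\}.$$

**Proposition 2.11.**

(i) *$G_j$ has an affine description by linear inequalities and $j+1$ blocks of order two.*

(ii) *$G_j$ has an affine description with one auxiliary variable in which $y$ occurs only as a summand in upper left entries of blocks.*

(iii) *$\gamma_j$ is convex, continuous, and 1-Lipschitz in $x$. Also $\gamma_j(0,0)=0$ and $\gamma_j(x,h)\le|x|$.*

(iv) *If $j\ge1$ and $x\neq0$, then $\gamma_j(x,h)\ge\gamma_j(x,0)-16h/x^2$.*

(v) *$G_j$ has type $j$ at the origin and type at least $j$ at every point of its base.*

*Proof.* (i): Besides the bounds on $x$ and $h$, use

$$\begin{aligned}
j=0:&\quad y+w\ge0,\quad w^2\le1\cdot h;\\
j=1:&\quad \lambda\le1,\quad \lambda\le x+y,\quad w^2\le\lambda\cdot h,\quad x^2\le(y+w)\cdot(2-\lambda);\\
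j=2:&\quad \lambda\le1,\quad w^2\le\lambda\cdot h,\quad x^2\le\eta\cdot(2-\lambda),\quad (x-w)^2\le y\cdot(4-\eta).
\end{aligned}$$

(ii): For $j=0$ use (i). Otherwise use the bounds, the block $w^2\le1\cdot h$, and the blocks

$$\begin{pmatrix}y+x&w\\ w&h\end{pmatrix},\ \begin{pmatrix}y+w&x&0\\ x&2&w\\ 0&w&h\end{pmatrix}\quad(j=1),\qquad
\begin{pmatrix}y&x-w&0&0\\ x-w&4&x&0\\ 0&x&2&w\\ 0&0&w&h\end{pmatrix}\quad(j=2).$$

By Schur complements, these say that $y\ge\varphi_j(x,w,\lambda)$ with $\lambda=w^2/h$, where $w=\lambda=0$ if $h=0$. This is the best choice of $\lambda$, since $\varphi_j$ is nondecreasing in $\lambda$.

(iii): Convexity follows from (i). Continuity follows on writing $w=\omega\sqrt{\lambda h}$ with $|\omega|\le1$. The functions $\varphi_0$ and $\varphi_1$ are 1-Lipschitz in $x$. The denominator $\Delta_\lambda$ of $\varphi_2$ lies in $[\frac{15}4,4]$, and $|x-w|\le\frac32$, so $|\partial_x\varphi_2|\le\frac45+\frac4{25}<1$. Finally, $\gamma_j$ is nonincreasing in $h$, and

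$$\gamma_0(x,0)=0,\qquad\gamma_1(x,0)=\max\{x^2/2,-x\},\qquad\gamma_2(x,0)=x^2/\Delta_0.$$

(iv): We have $1/(2-\lambda)\ge\frac12+\frac\lambda4$, hence $1/\Delta_\lambda\ge1/\Delta_0+\lambda x^2/64$. Therefore

$$\frac{x^2}{2-\lambda}-w\ge\frac{x^2}2+\frac{\lambda x^2}4-\sqrt{\lambda h}\ge\frac{x^2}2-\frac h{x^2},$$

$$\varphi_2\ge\frac{x^2}{\Delta_0}+\frac{\lambda x^4}{64}-|x|\sqrt{\lambda h}\ge\frac{x^2}{\Delta_0}-\frac{16h}{x^2}.$$

(v): For $j\ge1$, item (iv) gives type 3 at base points with $x\neq0$. Base points with $x=0$ and $y>0$ are interior to the base. It remains to examine the origin.

*Case $j=0$.* The normal cone of the base is $\mathbb R_+(0,-1)$. Its generator is not extendable, since $\gamma_0=-\sqrt h$.

*Case $j=1$.* The normal cone consists of the nonnegative multiples of $(-\theta,-1)$, $0\le\theta\le1$. For $\theta>0$ this vector is extendable, because

$$\varphi_1\ge\theta(\lambda-x)-(1-\theta)w\ge-\theta x+\theta\lambda-\sqrt{\lambda h}\ge-\theta x-\frac h{4\theta}.$$

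For $\theta=0$ it is not: with $x=2s$, $\lambda=s$, $h=s^2$, $w=s^{3/2}$, we get $\varphi_1/h\to-\infty$ as $s\downarrow0$.

*Case $j=2$.* The normal cone is $\mathbb R_+(0,-1)$, and its generator is extendable since $\varphi_2\ge0$. Taking $\lambda=1$ and $w=x^2$ gives

$$\gamma_2(x,0)-\gamma_2(x,x^4)\ge\tfrac12x^3-O(x^4)\qquad(x\downarrow0).$$

As $\gamma_2(\cdot,0)$ is 1-Lipschitz, the distance from $(x,\gamma_2(x,x^4))$ to the base is not $O(x^4)$. So the type is not 3. □

### Folding

**Proposition 2.12.** *Let $g:[0,1]^2\to\mathbb R$ be convex and continuous, and nondecreasing and 2-Lipschitz in its first argument. Define*

$$F_g(x,h):=x^2-\xi^2+g(\xi,h),\qquad\text{where }\xi:=d(x,2\mathbb Z).$$

*For $0\le x\le2^N$, the value $F_g(x,h)$ is the minimum of*

$$g(x_0,h)+\sum_{l=0}^{N-1}2^{l+1}(x_{l+1}-x_l)$$

*subject to $x_N=x$ and $0\le x_l\le\min\{x_{l+1},2^{l+1}-x_{l+1}\}$ for $0\le l<N$. In particular, $F_g$ is convex on $[0,2^N]\times[0,1]$.*

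*Proof.* Fix $h$ and write $F:=F_g(\cdot,h)$. Let $M=2^l$, and suppose that $F$ is nondecreasing and $2M$-Lipschitz on $[0,M]$. This holds for $l=0$.

For $x\in[0,2M]$ put $x':=\min\{x,2M-x\}$. Then $x$ and $x'$ have the same distance to $2\mathbb Z$, and $x^2-x'^2=2M(x-x')$. Hence

$$F(x)=F(x')+2M(x-x')=\min_{0\le s\le x'}\{F(s)+2M(x-s)\},$$

because $F(s)-2Ms$ is nonincreasing on $[0,M]$. The first equality also shows that $F$ is nondecreasing and $4M$-Lipschitz on $[0,2M]$. Induction completes the proof. □

## 3. Hardness in $\mathbb R^4$

Fix $j\in\{0,1,2\}$ and an instance of the problem in Fact 2.4.(i). Let $N$ be least with $2^N\ge2q_1\cdots q_m$. Put $F:=F_g$ for $g(\xi,h):=\xi+\gamma_j(\xi-\frac12,h)$, and

$$e_i(x):=x^2+2-d(x,\,2a_i+2q_i\mathbb Z)^2.$$

In this section,

$$\boxed{\begin{aligned}
G&:=\{(x,y,h):0\le x\le2^N,\ 0\le h\le1,\ y\ge F(x,h)\},\\
E&:=\{(x,y):0\le x\le2^N,\ \max\nolimits_i e_i(x)\le y\le4^N+3\},\\
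D&:=G\cap(E\times\mathbb R).
\end{aligned}}$$

**Theorem 3.1.**

(i) *$D$ is compact and convex. A description of $\widehat D\subseteq\mathbb R^4$ by linear inequalities and $j+1$ blocks of order two can be computed in polynomial time.*

(ii) *If the incongruences have no common solution, then $\{\widehat D,Y\}$ is linearly regular with constant 3.*

(iii) *If they have a common solution, then $\{\widehat D,Y\}$ has type $j$.*

*Proof.* (i): By Proposition 2.11.(iii), Proposition 2.12 applies to $g$. It describes $G$ by $O(N)$ linear inequalities and a single copy of $G_j$.

Applied to the zero function, the same proposition describes the epigraph of $f(x):=x^2-d(x,2\mathbb Z)^2$ on $[0,2^{N+1}]$ by linear inequalities. With $\tilde x:=(x-2a_i+2q_i)/q_i\in[0,2^{N+1}]$ we have

$$e_i(x)=q_i^2f(\tilde x)+(x^2-q_i^2\tilde x^2)+2,$$

and the term in parentheses is affine in $x$. So $E$ is a polygon described by $O(mN)$ linear inequalities with coefficients of polynomial length. Now use Proposition 2.11.(i), add the valid bound $y\ge0$, and conify.

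(ii): Proposition 2.11.(iii) gives

$$F(x,h)-x^2=\xi-\xi^2+\gamma_j(\xi-\tfrac12,h)\le\tfrac34.$$

Every $x$ is within distance 1 of an even integer $2\ell$, and $\ell\equiv a_i\pmod{q_i}$ for some $i$. For this $i$, we get $e_i(x)\ge x^2+1>F(x,h)$. Hence $D=E\times[0,1]$, and Proposition 2.9 applies.

(iii): Near a point with $\xi=\frac12$, the map

$$(x,y)\mapsto(\xi-\tfrac12,\ y-x^2+\xi^2-\xi)$$

is affine and invertible, and it identifies $G$ locally with $G_j$. At base points with $\xi\ne\frac12$, Proposition 2.11.(iv) gives type 3 if $j\ge1$. So $G$ has type at least $j$ everywhere, and type exactly $j$ at each point $(x,x^2+\frac14)$ with $\xi=\frac12$.

Choose a solution $\ell$ with $0\le\ell<q_1\cdots q_m$, and let $\bar x:=2\ell+\frac12$. Its distance to each set $2a_i+2q_i\mathbb Z$ is at least $\frac32$, so $e_i(\bar x)\le\bar x^2-\frac14$. Thus $(\bar x,\bar x^2+\frac14)\in\operatorname{int}E$. Propositions 2.8 and 2.9 finish the proof. □

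We say that *type 3 versus type $j$* is hard for a complexity class if every problem in the class has a reduction that sends yes-instances to pairs of type 3 and no-instances to pairs of type $j$.

**Corollary 3.2.** *For $j\in\{0,1,2\}$, type 3 versus type $j$ is coNP-hard for a hyperplane in $\mathbb R^4$ and a closed cone described by linear inequalities and $j+1$ blocks of order two. In particular, each of the three properties is coNP-hard for $r=2$ and any fixed $n\ge4$.*

*Proof.* Combine Theorem 3.1 with Fact 2.4.(i). For the last statement, take $j=0$ and embed both cones in $\mathbb R^n$. □

**Remark 3.3.** Folding places exponentially many copies of one singular point along a parabola, at no cost in nonlinear constraints. Each incongruence then cuts off an arithmetic progression of copies. The pair is regular exactly when no copy survives.

For $j=0$ the square root plays no special role. The proof works with $\gamma_0=-\omega(h)$ for any continuous, concave, nondecreasing $\omega$ with $\omega(0)=0$ and infinite slope at 0. So the block of order two can be replaced by one power cone $S_p$ from [4], or by one exponential cone, using $\omega(h)=h(1-\log h)$.

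## 4. Hardness with one auxiliary variable

Fix $j\in\{0,1,2\}$ and forms $Q_1,\dots,Q_m$ as in Fact 2.4.(ii). After dividing them by a large integer, we may write $Q_i(p)=\|p\|^2-p^TR_ip$ with $R_i$ positive definite. In this section,

$$\boxed{\begin{aligned}
G&:=\{(x,s,p,h):(x,\ s-\|p\|^2,\ h)\in G_j\},\\
E&:=\{(x,s,p):|x|\le\tfrac12,\ \|p\|_\infty\le1,\ |x|+\max\nolimits_i p^TR_ip\le s\le1\},\\
D&:=G\cap(E\times\mathbb R).
\end{aligned}}$$

**Theorem 4.1.**

(i) *$D$ is compact and convex. A description of $\widehat D$ with one auxiliary variable can be computed in polynomial time.*

(ii) *If the forms are nowhere all positive, then $\{\widehat D,Y\}$ is linearly regular with constant 3.*

(iii) *Otherwise $\{\widehat D,Y\}$ has type $j$.*

*Proof.* (i): Let $M(y)$ be a block from Proposition 2.11.(ii) that contains $y$, and let $\mathbf e$ be the first unit vector. By Schur complements,

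$$M(s-\|p\|^2)\succeq0\iff\begin{pmatrix}M(s)&\mathbf e\,p^T\\ p\,\mathbf e^T&I\end{pmatrix}\succeq0,$$

$$s\pm x\ge p^TR_ip\iff\begin{pmatrix}s\pm x&p^TR_i\\ R_ip&R_i\end{pmatrix}\succeq0.$$

No variable beyond $w$ is introduced.

(ii): Here $\max_ip^TR_ip\ge\|p\|^2$ for all $p$. On $E$ this gives $s-\|p\|^2\ge|x|\ge\gamma_j(x,h)$. So $D=E\times[0,1]$.

(iii): The diffeomorphism $(x,s,p)\mapsto(x,s-\|p\|^2,p)$ identifies $G$ with $G_j$ extended by the free coordinates $p$. By Remark 2.7, $G$ has type at least $j$ everywhere, and type $j$ at the points $(0,\|p\|^2,p)$. By homogeneity, the forms are all positive at some $p$ with $\|p\|=\frac12$. Then $(0,\frac14,p)\in\operatorname{int}E$. Apply Propositions 2.8 and 2.9. □

**Corollary 4.2.** *For $j\in\{0,1,2\}$ and unrestricted dimension, type 3 versus type $j$ is $\forall\mathbb R$-hard for a hyperplane and a closed cone described with one auxiliary variable.*

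## 5. Upper bounds

Given descriptions of closed cones $K_1,K_2$ with intersection $C$, let

$$\boxed{\Gamma:=\{(a,b,c,\alpha,\beta)\in K_1\times K_2\times C\times\mathbb R^2:\ \|a-b\|_\infty\le\alpha,\ \|a-c\|_\infty\le\beta\}.}$$

**Theorem 5.1.** *For described closed cones, deciding any one of the three properties is*

(i) *in $\forall\mathbb R$;*

(ii) *in coNP, if $r$ is bounded;*

(iii) *possible in polynomial time, if $n$ and $k$ are bounded.*

*Proof.* (i): For $u\in\mathbb R^n$ define, with $(a,b,c,\alpha,\beta)$ ranging over $\Gamma$,

$$W_u:=\{(\langle u,a\rangle,\alpha)\},\qquad W'_u:=\{(\langle u,a\rangle,\alpha,\beta):\langle u,c\rangle=0\}.$$

By Fact 2.3, these cones and their closures have descriptions of polynomial size with entries affine in $u$, and $C^\ominus$ has a description. A matrix is positive semidefinite exactly when it has the form $VV^T$. So membership in each of these sets is an existential formula of polynomial length and degree at most two.

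By Proposition 2.2, strong CHIP fails if and only if $(1,0)\in\operatorname{cl}W_u$ for some $u\in C^\ominus$. Similarly, CHIP fails if and only if $(1,0,1)\in\operatorname{cl}W'_u$ for some $u\in C^\ominus$. Both statements are existential.

Now consider the set of all $\varepsilon$ such that $(1,\varepsilon)\in W_u$ for some $u\in C^\ominus$ with $\|u\|_\infty\le1$. It is empty or a half-line in $\mathbb R_+$, and regularity fails exactly when its infimum is 0. By Fact 2.5.(ii), this happens exactly when it contains $2^{-2^{p(L)}}$. That number is defined by $p(L)$ successive squarings.

(ii): We may assume $r$ is fixed. Write $C=\{\pi v:v\in P_0,\ M_0v\succeq0\}$, where $P_0$ is the polyhedral cone given by the linear inequalities, $\pi$ is a coordinate projection, and $M_0$ is a linear map into the space $\mathbb S^r$ of symmetric matrices. Put $s_0:=\dim\mathbb S^r+1$.

**Claim.** *$u\in C^\ominus$ if and only if there are $\zeta\in\{0,1\}^{s_0}$ and $Z_1,\dots,Z_{s_0}\in\mathbb S^r$ such that*

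(a) $M_0^*Z_l+\zeta_l\pi^*u\in P_0^\ominus$ *for every $l$;*

(b) *no $V\succeq0$ satisfies $\langle Z_l,V\rangle+\zeta_l\le0$ for all $l$.*

Suppose (a) holds and $u\notin C^\ominus$. Take $v\in P_0$ with $M_0v\succeq0$ and $\langle u,\pi v\rangle=1$. Then $V=M_0v$ violates (b).

Conversely, let $u\in C^\ominus$. The polyhedral cone $\{(M_0v,\tau):v\in P_0,\ \tau\le\langle u,\pi v\rangle\}$ is defined by finitely many inequalities $\langle Z,V\rangle+\zeta\tau\le0$. Each has $\zeta\ge0$, so we may scale it to have $\zeta\in\{0,1\}$, and each satisfies (a). The cone contains no point $(V,1)$ with $V\succeq0$. By Helly's theorem in $\mathbb S^r$, at most $s_0$ of the inequalities already exclude such points. Padding with zero inequalities proves the claim.

Fix $\zeta$. By Farkas' lemma, condition (a) and $\|u\|_\infty\le\delta$ are expressed by a rational polyhedral cone $P'$ of polynomial size. Its points $v'$ consist of $u$, $\delta$, the $Z_l$, and multipliers. Also, $\Gamma$ is a projection of $\{v\in P:Mv\succeq0\}$, with $P$ polyhedral and $M$ mapping into $\mathbb S^{2r}$. Let $\Theta(v',v,\varepsilon)$ be the condition

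$$\text{(b)},\qquad Mv\succeq0,\qquad\langle u,a\rangle=1,\qquad\alpha\le\varepsilon.$$

By Proposition 2.2, regularity, strong CHIP, or CHIP fails exactly when, for some $\zeta$, the first, second, or third of the following sentences is true:

$$\begin{aligned}
&\forall\varepsilon>0\ \ \exists v'\in P'\ \ \exists v\in P:\quad\Theta,\ \ \delta\le1;\\
&\exists v'\in P'\ \ \forall\varepsilon>0\ \ \exists v\in P:\quad\Theta;\\
&\exists v'\in P'\ \ \forall\varepsilon>0\ \ \exists v\in P:\quad\Theta,\ \ \beta\le1,\ \ \langle u,c\rangle=0.
\end{aligned}$$

Both $P$ and $P'$ have finite generating sets consisting of vectors of polynomial length [19, Theorem 10.2]. We show that a true sentence needs only boundedly many generators. Take witnesses $v'_\nu,v_\nu$ for $\varepsilon=1/\nu$, with $v'_\nu$ constant in the last two cases.

By Carathéodory's theorem, we can replace $v_\nu$ by a conic combination of $s:=\dim\mathbb S^{2r}+4$ generators while preserving $Mv$, $\alpha$, $\beta$, $\langle u_\nu,a\rangle$ and $\langle u_\nu,c\rangle$. Along a subsequence, the same generators $v^1,\dots,v^s$ are used. Let $a^l,c^l$ denote their components.

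Next, replace $v'_\nu$ by a conic combination of $s':=s_0\dim\mathbb S^r+1+2s$ generators while preserving $Z_1,\dots,Z_{s_0}$, $\delta$, and all $\langle u,a^l\rangle$ and $\langle u,c^l\rangle$. A constant sequence can be kept constant. Along a further subsequence these generators are fixed too.

A certificate of failure therefore consists of $\zeta$, of $s$ rational vectors in $P$, and of $s'$ rational vectors in $P'$, such that the sentence is true for the subcones they generate. Truth for subcones implies truth for $P$ and $P'$. In terms of the conic coefficients, the sentence has a fixed form with boundedly many rational parameters. By Fact 2.5.(i), it can be checked in polynomial time.

(iii): Positive semidefiniteness is a sign condition on the coefficients of the characteristic polynomial. With boundedly many variables, these coefficients can be computed in polynomial time by interpolation. Proposition 2.2 then gives sentences to which Fact 2.5.(i) applies. □

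## 6. Equivalence with semidefinite feasibility

A closed convex cone $K$ is *amenable* [9], *nice* [14], or *tangentially exposed* [17] if, for every face $\Phi$, the pair $\{K,\operatorname{span}\Phi\}$ has type at least 3, 2, or 1, respectively. Cones described without auxiliary variables are amenable [10, Proposition 3.4 and Corollary 3.5].

**Theorem 6.1.** *Let $K_1,K_2$ be amenable cones with intersection $C$, and let $x\in\operatorname{ri}C$. Then bounded linear regularity, strong CHIP, and CHIP are each equivalent to*

$$T_{K_1}(x)\cap T_{K_2}(x)\cap C^\perp=\{0\}.\tag{6.1}$$

*Proof.* Put $L:=\operatorname{span}C=T_C(x)$. CHIP implies (6.1), so it suffices to derive regularity from (6.1).

Both tangent cones contain $L$, so (6.1) says that their intersection is $L$. The function $\max_id(\cdot,T_{K_i}(x))$ is continuous, positively homogeneous, invariant under $L$, and positive off $L$. Since $K_i\subseteq T_{K_i}(x)$, it follows that $d(\cdot,L)\le\kappa\max_id(\cdot,K_i)$ for some $\kappa$.

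Let $\Phi_i$ be the face of $K_i$ with $x\in\operatorname{ri}\Phi_i$. Then $C=\Phi_1\cap\Phi_2$ and $L\subseteq\operatorname{span}\Phi_i$. Amenability therefore bounds both $d(\cdot,\Phi_1)$ and $d(\cdot,\Phi_2)$ by a multiple of $\max_id(\cdot,K_i)$. Finally, $\{\Phi_1,\Phi_2\}$ is linearly regular by Fact 2.1. □

**Theorem 6.2.** *For described closed cones with $k=0$, and also for those with $n=3$, deciding any one of the three properties is polynomial-time equivalent to semidefinite feasibility.*

*Proof.* The properties agree, by Theorem 6.1 and [4, Theorem 5.1].

Let $R\subseteq C$ be a described cone and $x\in\operatorname{ri}R$. For any closed convex cone $K\supseteq R$ we have $N_K(x)=K^\ominus\cap(R-R)^\ominus$. So a bounded number of applications of Fact 2.3 gives a description of

$$Z(R):=T_{K_1}(x)\cap T_{K_2}(x)\cap N_C(x),$$

without knowledge of $x$. CHIP implies $Z(R)=\{0\}$. If $k=0$, then CHIP is equivalent to $Z(C)=\{0\}$ by Theorem 6.1.

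For $n=3$, let $\rho$ range over the three coordinate projections onto $\mathbb R^2$, let $J$ be the rotation by a right angle, and put

$$R_{\rho,\pm}:=\{c\in C:\pm J\rho c\in(\rho C)^\ominus\}.$$

**Claim.** *If $Z(C)$ and the six cones $Z(R_{\rho,\pm})$ are trivial, then CHIP holds.*

As in Theorem 6.1, the tangent cones of $K_1$ and $K_2$ intersect in $\operatorname{span}C$ at points of $\operatorname{ri}C$. At other points of $C$ they can only be smaller. CHIP is automatic at the origin, and also if $\dim C=3$. This leaves $\dim C=2$ and a nonzero relative boundary point $z$.

Choose $\rho$ injective on $\operatorname{span}C$. For one sign, $R:=R_{\rho,\pm}$ contains $z$. The convex cone $R$ lies in the relative boundary of $C$, so it is one-dimensional and $z\in\operatorname{ri}R$. Now $T_{K_1}(z)\cap T_{K_2}(z)$ lies between the half-plane $T_C(z)$ and the plane $\operatorname{span}C$. If it were the plane, then $Z(R)$ would be nontrivial. This proves the claim.

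Finitely many cones $Z_l\subseteq\mathbb R^n$ are all trivial exactly when the single system

$$v^{l,i},\ \tilde v^{l,i}\in Z_l\quad(1\le i\le n),\qquad\sum_{l,i}(v_i^{l,i}-\tilde v_i^{l,i})=1$$

is infeasible. This reduces our problems to semidefinite infeasibility, and hence to feasibility.

For the converse, given $A_0+\sum w_lA_l\succeq0$, consider

$$K:=\Big\{(t,a,h,w):\ tA_0+\sum w_lA_l\succeq0,\ \ a^2\le t\cdot h\Big\}$$

and the hyperplane $\{h=0\}$. If the given inequality is infeasible, then $t=a=0$ on $K$, and $h\ge0$ is a direct factor, so the pair is regular. If $\bar w$ is feasible, then $(0,1,0,0)$ is tangent to both cones at $(1,0,0,\bar w)$, whereas $a=0$ on their intersection. So CHIP fails.

This instance has $k=0$. Treating $w$ as auxiliary gives an instance with $n=3$. Its cone is a ray or the closed cone $\{a^2\le t\cdot h\}$, and the same argument applies. □

## 7. Closed images, nice cones, and amenable cones

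**Theorem 7.1.** *Deciding whether a described cone is closed is coNP-hard for $n=3$. In unrestricted dimension it is $\forall\mathbb R$-complete, even with one auxiliary variable.*

*Proof.* Take $\widehat D$ from Section 3 with $j=0$, and project $\widehat D^\ominus$ along $Y^\perp$. By Fact 2.3, this gives a described cone in $\mathbb R^3$. By Fact 2.1.(ii), it is closed exactly when $\{\widehat D,Y\}$ has strong CHIP.

A described cone $K$ is not closed if and only if some $x\in K^{\ominus\ominus}$ satisfies $1\in\{t\ge0:tx\in K\}^\ominus$. This statement is existential by Fact 2.3.

For hardness, take the matrices $R_i$ of Section 4. Let $W$ be the bounded set of all $(p,s,v)$ such that

$$\|p\|_\infty\le1,\qquad s\le1,\qquad0\le v\le s-\max_ip^TR_ip,\qquad v^2\le(s-\|p\|^2)\cdot w\ \text{ for some }w.$$

As in Theorem 4.1, $\operatorname{cone}(W\times1)$ is described with one auxiliary variable. It is closed exactly when $W$ is.

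If the forms are nowhere all positive, then $w=v$ always works, so $W$ is closed. Otherwise, let them be positive at $p$ with $\|p\|=\frac12$, and let $v>0$ be small. Then $(p,s,v)\in W$ for $\frac14<s\le1$, but not for $s=\frac14$. □

**Theorem 7.2.** *For described closed cones in $\mathbb R^4$, it is coNP-hard to distinguish the amenable cones from each of the following classes:*

(i) *cones that are not tangentially exposed;*

(ii) *cones that are tangentially exposed but not nice;*

(iii) *cones that are nice but not amenable.*

*In unrestricted dimension, the three problems are $\forall\mathbb R$-hard.*

*Proof.* Let $D$ be as in Section 3 or 4. Its base $B$ has nonempty interior, so $\operatorname{span}\widehat B=Y$. We round off $D$ away from its base.

Choose an integer $\Lambda$ of polynomial length such that $\beta(z,h):=\Lambda-\|z\|^2-h^2$ is positive on $B\times0$. With $0/0:=0$, define

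$$\psi(z):=\min_{(z',h')\in D}\{h'+\|z-z'\|\},\qquad D':=\Big\{(z,h):h\ge0,\ \beta\ge0,\ \psi(z)\le\frac{h\beta}{h+\beta}\Big\}.$$

The set $D'$ is compact and has base $B$. It is convex and has an affine description of polynomial size, given by

$$\psi(z)\le\tau,\qquad\beta'\le\beta(z,h),\qquad\tau^2\le(h-\tau)\cdot(\beta'-\tau).$$

**Claim 1.** *$D$ and $D'$ have the same type at each $\bar z\in B$.*

Let $f$ be $d(\cdot,B)$ or $\langle u,\cdot-\bar z\rangle$. For either set, a local bound $f(z)\le mh$ is equivalent to a bound $f\le m'\psi$ near $\bar z$. One direction holds because $\psi(z)\le h$ on both sets. For the other, let $z$ be near $\bar z$. In the case of $D$, use the point attaining $\psi(z)$ and the Lipschitz continuity of $f$. In the case of $D'$, use $(z,2\psi(z))\in D'$.

**Claim 2.** *Every proper face of $D'$ is a singleton or a face of $B\times0$.*

The function $h\beta/(h+\beta)$ is concave in $(h,\beta)$, and strictly increasing in $\beta$ when $h>0$. Also, $\beta(z,h)$ is strictly concave and $\psi$ is convex. So if the midpoint of two distinct points of $D'$ has $h>0$, it satisfies all three defining inequalities strictly and is an interior point.

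**Claim 3.** *$\widehat B$ is amenable.*

In Section 4, $h=0$ forces $w=0$, so $\widehat B$ needs no auxiliary variable.

In Section 3, $F(\cdot,0)$ is piecewise linear for $j=0$ and strictly convex for $j=2$. For $j=1$, its linear and strictly convex pieces meet at corners. So all faces of the base of $G$ are exposed, and this remains true after intersection with the polygon $E$. Facially exposed cones of dimension three are amenable [10, Proposition 2.3].

Now put $K:=\widehat{D'}$, and let $\Phi$ be a face of $K$. If $\Phi$ is $\{0\}$, a ray, or $K$, then $\{K,\operatorname{span}\Phi\}$ has type 3, by (2.1) applied on $\operatorname{span}\Phi$.

Otherwise $\Phi$ is a face of $\widehat B=K\cap Y$, by Claim 2, and $\{\widehat B,\operatorname{span}\Phi\}$ has type 3, by Claim 3. Apply the defining relation for distances, normal cones, or tangent cones first to this pair and then to $\{K,Y\}$. Since $\operatorname{span}\Phi\subseteq Y$, the pair $\{K,\operatorname{span}\Phi\}$ inherits each property of $\{K,Y\}$.

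Hence the least type among the pairs $\{K,\operatorname{span}\Phi\}$ is that of $\{K,Y\}$. By Claim 1 and Proposition 2.9, it equals the type of $\{\widehat D,Y\}$. Theorems 3.1 and 4.1 complete the proof. □
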